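# A Short Proof of the Asymptotic Generalization Error of Asymmetric Multitask Learning in Regular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In relevant subtask learning, a small sample from a task-of-interest is supplemented by data of which only an unknown part follows the same distribution. Yamazaki and Kaski stated the generalization errors of four maximum likelihood methods for this problem, with remainder $O(1/n^2)$. We give one short, elementary proof of all four formulas, remainder included. It uses standard regularity conditions, which their statement leaves implicit: identifiability, nonsingular Fisher information, four derivatives, envelopes with four moments, and a compact parameter set on which the loss is bounded. The main step is an inequality, valid for every training sample, that compares the loss with a cubic polynomial in finitely many sample means.

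## 1 Introduction

When a task has few training samples, it is tempting to borrow samples from related tasks. The borrowed data are seldom all representative. The relevant subtask model (RSM) (Kaski & Peltonen, 2007) therefore describes them by a mixture of the target distribution and an irrelevant one. It gains data, but it also has more parameters to estimate.

Yamazaki and Kaski (2008) quantified this trade-off by giving the asymptotic generalization error of RSM and three alternatives. Their workshop paper contains neither a proof nor regularity conditions. There is also a longer conference version (Yamazaki & Kaski, 2009), whose full text we could not consult.

The leading terms are traces of the kind familiar from Akaike (1974). Asymptotic normality suggests them, but it gives neither convergence of the expected loss nor the order of the remainder. The closest derivations we know are those of Sheena (2017; 2021) for identically distributed data. They go further than is needed here and compute the coefficient of $1/n^2$. The first expands the estimator to third order and evaluates its second, third and fourth moments. It requires five derivatives and assumes that the normalized estimator has bounded moments.

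In this paper we expand the estimator only to second order, and we neither compute nor assume any of its moments. A single inequality reduces the problem to moments of sample means, which are bounded by counting indices. No limit distribution, exponential inequality or empirical process bound is needed, and the four methods are handled together. The conditions, (A1)–(A3) below, concern only the model.

The ingredients are classical. The index count is the one behind the delta method for moments (Cramér, 1946), and the covering argument is due to Wald (1949). Approximation of the estimator by a function of averaged derivatives appears in Bhattacharya and Ghosh (1978). Deterministic inequalities for estimators are advocated by Kuchibhotla (2018). Our contribution is to arrange these ideas into a short complete proof, including the step required because pooled data are not identically distributed.

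## 2 Relevant Subtask Learning

Let $p_1(x|a)$ model the task-of-interest and $p_{02}(x|b)$ the irrelevant subtask, where $x\in R^M$ and $a,b\in R^d$. The supplementary task is modeled by
$$p_2(x|w)=c\,p_1(x|a)+(1-c)\,p_{02}(x|b),\qquad w=(a,b,c).$$
We also regard $p_1$ as a function of $w$. The true densities are
$$q_1=p_1(\cdot|a^*),\qquad q_{02}=p_{02}(\cdot|b^*),\qquad q_2=c^*q_1+(1-c^*)q_{02},$$
with $0<c^*<1$. The training samples $x_1,\dots,x_n$ are independent. They form a set $D_1$ of $\alpha n$ samples from $q_1$ and a set $D_2$ of $(1-\alpha)n$ samples from $q_2$, where $0<\alpha<1$ is fixed. Their average density is
$$r=\alpha q_1+(1-\alpha)q_2=p_2(\cdot|a^*,b^*,\alpha+(1-\alpha)c^*).$$
Test data follow $q_1$, so the loss is the Kullback–Leibler divergence
$$R(w)=\mathrm{KL}(q_1\|p_1)=\int q_1(x)\ln\frac{q_1(x)}{p_1(x|a)}\,dx .$$

Table 1 lists the four methods: single-task learning (M1), learning from the supplementary task alone (M2), RSM (M3), and pooling (M4).

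Table 1: Training models, true parameters and expected log-likelihood ratios

| method | model for $D_1$ | model for $D_2$ | true parameter | $-L(w)$ |
|---|---|---|---|---|
| M1 | $p_1$ | unused | $a^*$ | $\alpha\,\mathrm{KL}(q_1\Vert p_1)$ |
| M2 | unused | $p_2$ | $w_2^*=(a^*,b^*,c^*)$ | $(1-\alpha)\mathrm{KL}(q_2\Vert p_2)$ |
| M3 | $p_1$ | $p_2$ | $w_3^*=(a^*,b^*,c^*)$ | $\alpha\,\mathrm{KL}(q_1\Vert p_1)+(1-\alpha)\mathrm{KL}(q_2\Vert p_2)$ |
| M4 | $p_2$ | $p_2$ | $w_4^*=(a^*,b^*,\alpha+(1-\alpha)c^*)$ | $\mathrm{KL}(r\Vert p_2)$ |

Fix a method, with parameter set $W$ and true parameter $w^*$. For M1, $w$ means $a$ alone. If the method models $x_j$ by $p_t$, put $\ell_j(w)=\ln[p_t(x_j|w)/p_t(x_j|w^*)]$. If it does not use $x_j$, put $\ell_j=0$. Let
$$L_n(w)=\frac1n\sum_{j=1}^n\ell_j(w),\qquad L(w)=E[L_n(w)].$$
The function $L$, shown in Table 1, does not depend on $n$. The maximum likelihood estimator $\hat w$ is any measurable maximizer of $L_n$ on $W$.

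We call the method *regular* if the following conditions hold.

**(A1) Smoothness.** $W$ contains an open ball $B$ centered at $w^*$ on which, for $t=1,2$ (only $t=1$ for M1):

- the support of $p_t$ does not depend on $w$, and $\ln p_t(x|w)$ is $C^4$ in $w$ for $x$ in this support;
- its derivatives of orders 1 to 4 are bounded in absolute value by a function $H_t(x)$ with $\int H_t^4q_t\,dx<\infty$;
- the identity $\int p_t\,dx=1$ can be differentiated twice under the integral sign.

**(A2) Identifiability.** The only zero of $L$ in $W$ is $w^*$, and $F=-\nabla^2L(w^*)$ is nonsingular.

**(A3) Control away from $w^*$.** $W$ is compact and $R$ is bounded on $W$. For each training model $p_t$ and each $x$ in the above support, $p_t(x|w)$ is continuous on $W$ and $\ln[p_t(x|w)/p_t(x|w^*)]\le H_t(x)$.

Section 4 explains why conditions of this kind are needed and how to allow unbounded parameter sets.

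## 3 Analysis of the Generalization Error

The generalization error of M$i$ is $G_i(n)=E[R(\hat w)]$, where the expectation is over the training data.

**Theorem 1** (stated by Yamazaki & Kaski, 2008) *For each method that satisfies (A1)–(A3), the corresponding formula holds:*
$$G_1(n)=\frac{d}{2\alpha n}+O\left(\frac1{n^2}\right),$$
$$G_2(n)=\frac1{2(1-\alpha)n}\mathrm{Tr}[I(a^*)J(w_2^*)^{-1}]+O\left(\frac1{n^2}\right),$$
$$G_3(n)=\frac1{2n}\mathrm{Tr}[I(a^*)K(w_3^*)^{-1}]+O\left(\frac1{n^2}\right),$$
$$G_4(n)=\frac1{2n}\mathrm{Tr}[I(a^*)J(w_4^*)^{-1}]+O\left(\frac1{n^2}\right).$$
*Here, with gradients taken in $(a,b,c)$,*
$$I(a^*)=\int\nabla\ln p_1(x|a^*)\,\nabla\ln p_1(x|a^*)^\top\,q_1(x)\,dx,$$
$$J(w^*)=\int\nabla\ln p_2(x|w^*)\,\nabla\ln p_2(x|w^*)^\top\,p_2(x|w^*)\,dx,$$
$$K(w^*)=\alpha I(a^*)+(1-\alpha)J(w^*).$$

The original statement writes the weight in $J$ as $q_2$. This equals $p_2(\cdot|w^*)$ for M2 and M3. For M4 it must be read as the pooled density $r=p_2(\cdot|w_4^*)$, as an example in Section 4 shows.

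The matrix $I=I(a^*)$ vanishes outside its $a$-block, which we call $A$. When treating M1 we identify $I$ with $A$.

**Corollary 1** *If M1, M2 and M3 are regular, then $G_3(n)<\min\{G_1(n),G_2(n)\}$ for all sufficiently large $n$.*

### 3.1 Proof of Theorem 1

All constants, including those in $O(\cdot)$, are independent of $n$ and of the sample. Put $h_j=H_t(x_j)$ if $x_j$ is modeled by $p_t$, and $h_j=0$ if it is unused. The $h_j$ have bounded fourth moments; for M4 this uses $q_1\le q_2/c^*$.

By (A1) and dominated convergence, $L$ and $R$ are $C^4$ on $B$ with bounded derivatives, which can be taken under the integral sign. Since $L\le0\le R$ with equality at $w^*$, both gradients vanish there. We have $\nabla^2\ln p=\nabla^2p/p-\nabla\ln p\,\nabla\ln p^\top$ and $\int\nabla^2p\,dx=0$, so the Hessian of each divergence at $w^*$ is the corresponding Fisher information. Thus $\nabla^2R(w^*)=I$, and for M1 to M4 respectively,
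$$F=\alpha A,\qquad(1-\alpha)J(w_2^*),\qquad K(w_3^*),\qquad J(w_4^*).\tag{1}$$

**Lemma 1** *Let $Y=\frac1n\sum_jZ_j$, where the $Z_j$ are independent centered vectors of fixed dimension with bounded fourth moments. Then $E[P(Y)]=O(n^{-2})$ for every fixed homogeneous polynomial $P$ of degree 3 or 4. In particular, $E|Y|^4=O(n^{-2})$, and $\Pr(|Y|\ge\eta)=O(n^{-2})$ for every fixed $\eta>0$.*

*Proof.* A monomial of degree $k$ in $Y$ is $n^{-k}$ times a sum, over $(j_1,\dots,j_k)$, of products of coordinates of $Z_{j_1},\dots,Z_{j_k}$. Each product has bounded expectation by Hölder's inequality. The expectation is zero if some index occurs exactly once. This leaves at most $n$ terms for $k=3$ and at most $3n^2$ for $k=4$. The last claim is Markov's inequality. ∎

**Lemma 2** *For every fixed $\delta>0$, $\Pr(|\hat w-w^*|\ge\delta)=O(n^{-2})$.*

*Proof.* Fix $v\in W$ with $v\ne w^*$, and put
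$$u_{jk}=\max\Big\{-k,\ \sup_{w\in W,\ |w-v|<1/k}\ell_j(w)\Big\}.$$
By (A3), $-k\le u_{jk}\le h_j$, and $u_{jk}$ decreases to $\ell_j(v)\in[-\infty,\infty)$ as $k\to\infty$. The expectation $m_k$ of $\frac1n\sum_ju_{jk}$ does not depend on $n$, because $\alpha$ is fixed. By monotone convergence it decreases to $L(v)<0$. Fix $k$ with $m_k<0$. If $|\hat w-v|<1/k$, then
$$\frac1n\sum_ju_{jk}\ge L_n(\hat w)\ge L_n(w^*)=0 .$$
The average then exceeds its expectation by at least $|m_k|$, which has probability $O(n^{-2})$ by Lemma 1. Finitely many such balls cover the compact set $\{v\in W:|v-w^*|\ge\delta\}$. ∎

Now let $Y$ be the vector of all entries of
$$Y_0=\frac1n\sum_j(h_j-Eh_j),\qquad Y_k=\nabla^kL_n(w^*)-\nabla^kL(w^*)\quad(k=1,2,3).$$
Lemma 1 applies to $Y$. Put $\Delta=\hat w-w^*$ and $U=F^{-1}Y_1$.

**Lemma 3** *There are constants $\delta,C>0$ and a fixed homogeneous cubic polynomial $P$ such that, for every $n$ and every sample,*
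$$\Big|R(\hat w)-\tfrac12U^\top IU-P(Y)\Big|\le C|Y|^4+C\,(1+R(\hat w))\,\mathbf 1\{|\Delta|\ge\delta\}.\tag{2}$$

*Proof.* Suppose first that $|Y|\le1$ and $\hat w\in B$. Then $\nabla L_n(\hat w)=0$. The fourth derivatives of $L_n$ on $B$ are at most $\frac1n\sum_jh_j$, which is bounded because $|Y_0|\le1$. Taylor's formula gives
$$0=Y_1+(Y_2-F)\Delta+\tfrac12\big(\nabla^3L(w^*)+Y_3\big)[\Delta,\Delta]+O(|\Delta|^3).$$
Equivalently,
$$\Delta=U+Q(Y,\Delta)+O(|Y||\Delta|^2+|\Delta|^3),\tag{3}$$
where $Q(Y,\Delta)=F^{-1}\big(Y_2\Delta+\tfrac12\nabla^3L(w^*)[\Delta,\Delta]\big)$ is homogeneous quadratic in $(Y,\Delta)$.

In particular, $|\Delta|\le C_0(|Y|+|\Delta|^2)$ for a constant $C_0$. Choose $\delta$ smaller than both $1/(2C_0)$ and the radius of $B$. If $|\Delta|<\delta$, it follows that $|\Delta|\le2C_0|Y|$. Then (3) gives $\Delta=U+O(|Y|^2)$, and substituting this into $Q$ gives
$$\Delta=U+Q(Y,U)+O(|Y|^3).$$
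Taylor's formula for $R$ now yields
$$\begin{aligned}
R(\hat w)&=\tfrac12\Delta^\top I\Delta+\tfrac16\nabla^3R(w^*)[\Delta,\Delta,\Delta]+O(|\Delta|^4)\\
&=\tfrac12U^\top IU+\underbrace{U^\top I\,Q(Y,U)+\tfrac16\nabla^3R(w^*)[U,U,U]}_{P(Y)}+O(|Y|^4).
\end{aligned}$$
Since $U$ is linear in $Y$, the polynomial $P$ is homogeneous cubic. This proves (2) when $|Y|\le1$ and $|\Delta|<\delta$.

For any sample, the left side of (2) is at most $R(\hat w)+O(1+|Y|^4)$. This proves (2) when $|\Delta|\ge\delta$. It also proves (2) when $|\Delta|<\delta$ and $|Y|>1$, because $R$ is bounded on $B$. ∎

Take expectations in (2). By Lemma 1, $P(Y)$ and $|Y|^4$ contribute $O(n^{-2})$. So does the last term, by Lemma 2 and the boundedness of $R$. Hence
$$E[R(\hat w)]=\frac1{2n}\mathrm{Tr}[IF^{-1}VF^{-1}]+O(n^{-2}),\qquad V=\frac1n\sum_j\mathrm{Cov}\big(\nabla\ell_j(w^*)\big).\tag{4}$$
In view of (1), it remains to show that the trace equals $\mathrm{Tr}[IF^{-1}]$, which for M1 is $d/\alpha$.

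In M1, M2 and M3, every sample that is used follows its own training model at $w^*$. The covariance of its score is then that model's Fisher information, so $V=F$.

In M4, let $\psi(x)=\nabla\ln p_2(x|w_4^*)$ and $\mu_t=\int\psi\,q_t\,dx$. Since $F=\int\psi\psi^\top r\,dx$,
$$V=F-\alpha\mu_1\mu_1^\top-(1-\alpha)\mu_2\mu_2^\top .$$
Let $e$ be the unit vector of the coordinate $c$, so that $r\,\psi^\top e=q_1-q_{02}$. The densities $q_1$, $q_2$ and $r$ differ only in their mixing weights. Hence $q_t=r\,(1+\kappa_t\psi^\top e)$ for scalars $\kappa_t$. As $\int\psi\,r\,dx=0$, this gives $\mu_t=\kappa_tFe$, and therefore $IF^{-1}\mu_t=\kappa_tIe=0$. The two correction terms in $V$ thus drop out of (4), and Theorem 1 is proved. ∎

### 3.2 Proof of Corollary 1

By (A2) and (1), $A$ and $J(w_2^*)$ are positive definite. Let $S$ be the Schur complement of the $(b,c)$-block in $J(w_2^*)$, which is also positive definite. The corresponding Schur complement in $K(w_3^*)$ is $\alpha A+(1-\alpha)S$. The coefficients of $1/(2n)$ in $G_1$, $G_2$ and $G_3$ are therefore
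$$\mathrm{Tr}[A(\alpha A)^{-1}],\qquad\mathrm{Tr}[A((1-\alpha)S)^{-1}],\qquad\mathrm{Tr}[A(\alpha A+(1-\alpha)S)^{-1}].$$
Inversion reverses the strict order of positive definite matrices, so the third is strictly the smallest. ∎

## 4 Discussion

We have obtained all four generalization errors of regular relevant subtask learning from inequality (2). The remainder is $O(n^{-2})$ rather than $O(n^{-3/2})$ because the first correction to the loss is a cubic form in centered sample means. Its coefficients never have to be evaluated.

Some regularity is necessary. Let $p_1(x|a)$ equal $a$ on $[0,1)$ and $1-a$ on $[1,2)$, with $a\in[0,1]$ and $0<a^*<1$. Then $\hat a=0$ with positive probability, so $G_1(n)=\infty$ for every $n$. Also, if both components come from one family, M2 and M4 cannot tell which component is relevant. Condition (A2) requires $W$ to exclude the parameter with the components exchanged.

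The weight in $J(w_4^*)$ cannot be taken literally as $q_2$. Let $p_1\propto e^{ax}$ on $[0,1]$ and $p_{02}\propto e^{bx}$ on $[2,3]$, with $a^*=b^*=0$ and $W=[-1,1]^2\times[0,1]$. Then M4 is regular. The $a$-score of $p_2$ equals that of $p_1$ on $[0,1]$ and vanishes on $[2,3]$, while the other two scores are constant on $[0,1]$. Under either weight, the $a$-score is thus orthogonal to the others, and $\mathrm{Tr}[IJ^{-1}]$ is the reciprocal of the mass of $[0,1]$. The weight $r$ gives $1/(\alpha+(1-\alpha)c^*)$, which is correct by Theorem 1. The weight $q_2$ gives the different value $1/c^*$.

Finally, compactness of $W$ and boundedness of $R$ served only to control the last term of (2). These two requirements can be replaced by the following three:

- the $H_t$ have moments of all orders under $q_t$;
- the training densities extend continuously to a metric compactification of $W$, with $L<0$ at the added points;
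- $\hat w$ exists and $E[R(\hat w)^2]$ grows at most polynomially in $n$.

Indeed, the count in Lemma 1 then gives $E|Y|^{2k}=O(n^{-k})$ for every $k$. The proof of Lemma 2, applied on the compactification, gives a probability that decays faster than every power of $1/n$. By the Cauchy–Schwarz inequality, the last term of (2) again has expectation $O(n^{-2})$. Theorem 1 therefore also holds in this setting, which allows $a$ and $b$ to range over all of $R^d$.
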